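# Learning How to Separate and the Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

## Abstract

When is one oracle at least as useful for learning in the limit as another? This paper answers the question for arbitrary oracles, both for Jain and Stephan's task of separating disjoint sets and for Gold's models of function and language learning. Write $A\sqsubseteq B$ if $B$ computes a sequence of binary strings, one of each length, such that every recursively enumerable set containing infinitely many of them contains a prefix of $A$. The following hold for all $A$ and $B$.

(1) Every class which can be separated in the limit with $A$ can be separated in the limit with $B$ iff $A\sqsubseteq B$ or $B$ computes the halting problem.

(2) Every class of recursive functions learnable with $A$ is learnable with $B$ iff $A\sqsubseteq B$ or $B$ is high. The same condition governs separation by total functions.

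(3) Every class of languages learnable from text with $A$ is learnable from text with $B$ iff $A\sqsubseteq B$.

Earlier characterizations concerned the least degree, the greatest degree and special oracles such as the recursively enumerable ones. As applications, these orderings coincide on the non-high oracles, and each of them has minimal degrees.

## 1 Introduction

A learner in the sense of Gold [7] reads more and more data about an object and has to settle on a program describing it. Gasarch and Pleszkoch [6] allowed the learner to consult an oracle, while its hypotheses remain ordinary programs. For a learning criterion $I$, let $I[A]$ consist of the classes learnable with oracle $A$. The inclusions $I[A]\subseteq I[B]$ order the oracles, and the resulting equivalence classes are the *degrees of inferability*.

For explanatory learning of functions, Ex, both ends of this order are known. Adleman and Blum [1] showed that an oracle learns all recursive functions iff it is high. Slaman and Solovay [16] showed that an oracle gives no help iff it is recursive in a 1-generic set below the halting problem. Fortnow et al. [5] studied these extremes for many criteria. The closest earlier work is that of Kummer and Stephan [13]. They showed that on recursively enumerable oracles the order is Turing reducibility, except that all high oracles are identified, and they obtained partial results for other oracles. For learning from text, Jain and Sharma [9] proved that there is no maximal degree. To our knowledge, the order on arbitrary oracles has not been characterized in either model.

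Jain and Stephan [10] introduced a task lying between learning and the recursion theory of separable sets. The learner reads texts for two disjoint sets and has to converge to a program which is 0 on the first and 1 on the second. This task leads to the general answer. By placing binary strings next to an inseparable pair in the data, one can force a learner with oracle $B$ to separate the prefixes of $A$ from every recursively enumerable set which contains none of them. Conversely, these separations are all that $B$ needs in order to simulate any learner with oracle $A$. They define the relation $A\sqsubseteq B$, which makes no reference to learning.

Two examples illustrate the relation. If $A$ is recursively enumerable, one can enumerate the strings which have a 0 at some element of $A$. Separating these from the prefixes of $A$ requires computing $A$. If $A$ is 1-generic, every recursively enumerable set of false strings stays outside some neighbourhood of $A$. Then any approximation to $A$ in the limit is enough.

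The main result is that $\sqsubseteq$ is the order of the oracles for separation, for separation by total functions, for function learning and for language learning. The only exceptions are the oracles which make the respective task trivial. For behaviourally correct function learning the result is partial: $A\sqsubseteq B$ always suffices, and the converse is proved when $B$ is not high and computes no diagonally non-recursive function.

**Notation.** Recursion-theoretic background can be found in [15]. We write $\varphi_e$ for the $e$th partial-recursive function, $W_e$ for its domain, $K$ for the halting problem and $A'$ for the jump of $A$. "Recursively enumerable" is abbreviated r.e., and $\langle\cdot,\cdot\rangle$ is a recursive pairing function. The first $n$ entries of a sequence $f$ form $f[n]$.

A set $B$ is *high* if $K'\le_T B'$. By Martin's theorem [14], this holds iff some total $B$-recursive function dominates all recursive functions. So if $B$ is not high and $q$ is total and $B$-recursive, there is an increasing recursive $g$ with $g(n)\ge q(n)$ for infinitely many $n$. A total function $d$ is *diagonally non-recursive* (DNR) if $d(e)\ne\varphi_e(e)$ for all $e\in K$.

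A *string* is a finite binary sequence. Strings are identified with natural numbers by a fixed recursive bijection. Thus $2\alpha+3$ makes sense for a string $\alpha$, and $W_e$ is a set of strings. We write $\alpha\prec A$ if $\alpha$ is a prefix of the characteristic sequence of $A$. The set $A$ *avoids* $W$ if no member of $W$ is a prefix of $A$. A set $G$ is *1-generic* if, for every r.e. $W$ avoided by $G$, some prefix of $G$ has no extension in $W$. A computation with a string $\alpha$ as oracle is defined if it halts and asks only about numbers below $|\alpha|$.

**Definition 1** (a) A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs. The symbol $\#$ is a pause. A *doubletext* for a pair of disjoint sets consists of a text for each, read in parallel.

(b) A *target* is a pair of disjoint r.e. sets, an r.e. set or a recursive function $f$. Its *presentations* are, respectively, its doubletexts, its texts or the single sequence $f(0),f(1),\ldots$

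(c) $\mathrm{SEQ}(Z)$ is the set of finite initial segments of presentations of the target $Z$.

The set $\mathrm{SEQ}(Z)$ is r.e. It can also be enumerated uniformly from any presentation of $Z$.

**Definition 2** A *learner* is a total map from finite data to $\mathbb N\cup\{?\}$. It *learns* $Z$ if it converges to a correct index on every presentation of $Z$. The index $i$ is correct

(a) for Sep and $Z=(L_0,L_1)$, if $\varphi_i$ *separates* $Z$, that is, takes only the values 0 and 1, is 0 on $L_0$ and is 1 on $L_1$;

(b) for RecSep, if in addition $\varphi_i$ is total;

(c) for TxtEx and $Z=L$, if $W_i=L$;

(d) for Ex and $Z=f$, if $\varphi_i=f$.

A class of pairwise disjoint r.e. sets is in $\mathrm{Sep}[A]$, or in $\mathrm{RecSep}[A]$, if one $A$-recursive learner learns all ordered pairs of distinct members in the respective sense. A class is in $\mathrm{TxtEx}[A]$, or in $\mathrm{Ex}[A]$, if one $A$-recursive learner learns all its members. $\mathrm{BC}[A]$ is defined like $\mathrm{Ex}[A]$, but requires only that almost all hypotheses be correct.

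**Remark 3** A sequence $\sigma\in\mathrm{SEQ}(Z)$ is *stabilizing* for $M$ on $Z$ if $M(\tau)=M(\sigma)$ for all $\tau\in\mathrm{SEQ}(Z)$ extending $\sigma$. If $M$ learns $Z$, then such a sequence exists [3]. Otherwise one could alternate between forcing a mind change and supplying the next datum. Moreover, $M(\sigma)$ is correct for every stabilizing $\sigma$, because $\sigma$ extends to a presentation. Neither fact depends on $M$ being recursive.

## 2 The Ordering of Oracles

**Definition 4** A *$\Sigma_1$-correct approximation* to $A$ is a sequence of strings $\alpha_0,\alpha_1,\ldots$ with $|\alpha_s|=s$ such that every r.e. set avoided by $A$ contains only finitely many $\alpha_s$. We write $A\sqsubseteq B$ if $A$ has a $B$-recursive $\Sigma_1$-correct approximation.

**Remark 5** For recursive sequences this is essentially the notion, due to Shore, which Haught [8] used to study 1-generic sets below $K$. In Definition 4 the sequence is relativized to $B$, but the r.e. sets testing it are not.

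If $A$ avoids an r.e. set $W$, it also avoids the r.e. set of all extensions of members of $W$. Hence only finitely many $\alpha_s$ have a prefix in $W$. Taking for $W$ the strings of length $n$ other than $A[n]$ shows that the $\alpha_s$ converge to $A$. Also, $A\le_T B$ implies $A\sqsubseteq B$, by the choice $\alpha_s=A[s]$.

The next result expresses $\sqsubseteq$ as a separation property. A non-uniform relative of (b), without oracle, occurs in the work of Chong and Downey [4] on sets recursive in 1-generic sets.

**Proposition 6** *The following are equivalent, and they imply $A'\le_T B'$.*

(a) *$A\sqsubseteq B$.*

(b) *There are uniformly $B$-r.e. sets $T_0,T_1,\ldots$, each containing all prefixes of $A$, such that every r.e. set avoided by $A$ is disjoint from some $T_n$.*

(c) *There is a total $B'$-recursive function $v$ such that $W^B_{v(e)}$ always contains all prefixes of $A$, and is disjoint from $W_e$ whenever $A$ avoids $W_e$.*

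**Proof.** Given (a), let $T_n$ consist of all prefixes of the strings $\alpha_s$ with $s\ge n$. Then (b) holds by Remark 5.

Given (b), let $\alpha_s$ be the first string of length $s$ found in $T_0\cap\dots\cap T_s$. The search ends because $A[s]$ qualifies. A set disjoint from $T_n$ contains no $\alpha_s$ with $s\ge n$, so (a) holds.

Assume (a) and (b). Then $A\le_T B'$ by Remark 5. Given $e$, use $B'$ to search both for a prefix of $A$ in $W_e$ and for an $n$ with $T_n\cap W_e=\emptyset$. Exactly one search succeeds. Let $v(e)$ be an index for the set of all strings in the first case, and for $T_n$ in the second. This gives (c). The same procedure decides whether $A$ avoids $W_e$, so $A'\le_T B'$.

Given (c), write $v=\lim_t v_t$ with a $B$-recursive approximation. The sets $T_{\langle e,n\rangle}=\bigcup_{t\ge n}W^B_{v_t(e)}$ satisfy (b). ∎

**Theorem 7** *Let $A$ and $B$ be arbitrary sets.*

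(a) *$\mathrm{Sep}[A]\subseteq\mathrm{Sep}[B]$ iff $A\sqsubseteq B$ or $K\le_T B$.*

(b) *$\mathrm{TxtEx}[A]\subseteq\mathrm{TxtEx}[B]$ iff $A\sqsubseteq B$.*

(c) *$\mathrm{Ex}[A]\subseteq\mathrm{Ex}[B]$ iff $A\sqsubseteq B$ or $B$ is high.*

(d) *$\mathrm{RecSep}[A]\subseteq\mathrm{RecSep}[B]$ iff $A\sqsubseteq B$ or $B$ is high.*

(e) *If $B$ computes no DNR function, then $\mathrm{BC}[A]\subseteq\mathrm{BC}[B]$ iff $A\sqsubseteq B$ or $B$ is high.*

The next two propositions show that the conditions are sufficient. Sections 3 and 4 show that they are necessary. The simulation below extends the known argument that 1-generic sets below $K$ give no help [5,6].

**Proposition 8** *If $A\sqsubseteq B$, then $I[A]\subseteq I[B]$ for each of the five criteria $I$.*

**Proof.** Let $(\alpha_s)$ witness $A\sqsubseteq B$, and let the learner $M^A$ learn $Z$. First let $I$ be different from BC. Call a triple $(\sigma,i,n)$ *sound* if $\sigma\in\mathrm{SEQ}(Z)$ and there are no $s\ge n$ and $\tau\in\mathrm{SEQ}(Z)$ extending $\sigma$ with $M^{\alpha_s}(\tau){\downarrow}\ne i$.

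Suppose $(\sigma,i,n)$ is sound. Since the $\alpha_s$ converge to $A$, we have $M^A(\tau)=i$ for all these $\tau$. So $\sigma$ is stabilizing and $i$ is correct.

A sound triple exists. Take a stabilizing $\sigma$ and put $i=M^A(\sigma)$. The set
$$\{\alpha:(\exists\tau\in\mathrm{SEQ}(Z))\,[\tau\text{ extends }\sigma\text{ and }M^\alpha(\tau){\downarrow}\ne i]\}$$
is r.e. and avoided by $A$. Thus it contains no $\alpha_s$ from some $n$ on.

After reading $m$ data, the new learner spends $m$ steps enumerating $\mathrm{SEQ}(Z)$ from these data and searching, with $B$, for violations of soundness. It outputs the index $i$ of the least triple below $m$ whose $\sigma$ has appeared and for which no violation has appeared. If there is none, it outputs ?. Each unsound triple is eventually excluded for ever, so the learner converges to the index in the least sound triple.

For BC and a target $f$, call $n$ sound if no program $M^{\alpha_s}(f[k])$ with $s,k\ge n$ halts anywhere with a value different from that of $f$. Suppose $M^A(f[k])$ is correct for all $k\ge k_0$. The strings $\alpha$ for which some $M^\alpha(f[k])$ with $k\ge k_0$ gives a wrong value form an r.e. set avoided by $A$. So a sound $n$ exists, and the least one is found in the limit from $B$ and $f$.

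At stage $m$, use the current guess for $n$ and collect the programs $M^{\alpha_s}(f[k])$ with $n\le s,k\le m$ which are produced within $m$ steps. Output a program which runs them in parallel and returns the first value obtained. Eventually the collection contains a program for $f$ and no program giving a wrong value. ∎

**Proposition 9** *If $K\le_T B$, one $B$-recursive learner Sep-learns all pairs of disjoint r.e. sets. If $B$ is high, one $B$-recursive learner RecSep-learns all recursively separable pairs, and one Ex-learns all recursive functions.*

**Proof.** Put $\psi_i=\min(\varphi_i,1)$. With $K$, conjecture the first $\psi_i$ which separates the data seen so far.

If $B$ is high, let $d\le_T B$ dominate all recursive functions. On data of length $m$, find the least $\langle i,c\rangle$ such that, for all $x\le m$, the computation $\varphi_i(x)$ halts within $d(x)+c$ steps and $\psi_i(x)$ agrees with the data. Conjecture $\psi_i$. A pair $\langle i,c\rangle$ which is never rejected gives a total separator. Such a pair exists if the target is recursively separable.

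The last assertion is due to Adleman and Blum [1]. ∎

## 3 Diagonalizing Against Separation and Learning From Text

The classes in this section and the next have a common form. The data of a target mention certain strings, called its marks. The target is of a finite kind if some mark is a prefix of $A$, and of another easy kind otherwise. The two kinds follow the classical examples of Gold [7] and of Blum and Blum [3] in which a union of learnable classes is unlearnable. The aim is to recover the sets $T_n$ of Proposition 6 from the way a learner reacts to one additional mark.

Call a pair $(L_0,L_1)$ of disjoint r.e. sets *tagged* if $0\in L_0$ and $1\in L_1$. The following proposition passes from classes of pairwise disjoint sets to families of tagged pairs. As in [10], each opponent gets its own column.

**Proposition 10** *Let $I$ be Sep or RecSep, and suppose $I[A]\subseteq\mathrm{Sep}[B]$. Then every family $\mathcal P$ of tagged pairs with an $A$-recursive $I$-learner has a $B$-recursive Sep-learner.*

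**Proof.** Suppose $\mathcal P$ has no $B$-recursive Sep-learner. List all $B$-recursive learners as $N_0,N_1,\ldots$; the list need not be effective. From $N_e$ form the learner which replaces each datum $x$ by $\langle e,x\rangle$, applies $N_e$, and converts the hypothesis $i$ into an index for $x\mapsto\varphi_i(\langle e,x\rangle)$. This learner fails on some $(L_{e,0},L_{e,1})\in\mathcal P$. Put
$$H_{e,b}=\{\langle e,x\rangle:x\in L_{e,b}\},\qquad \mathcal C=\{H_{e,b}:e\in\mathbb N,\ b\le1\}.$$
The members of $\mathcal C$ are pairwise disjoint, and $N_e$ fails on $(H_{e,0},H_{e,1})$. So $\mathcal C\notin\mathrm{Sep}[B]$.

However, $\mathcal C\in I[A]$. The only element of $H_{e,b}$ with second coordinate at most 1 is $\langle e,b\rangle$. Wait until both texts have shown this element. If the columns differ, output the characteristic function of the column of the second set. Otherwise remove the column number and run the learner for $\mathcal P$, with the texts in the order indicated by the tags. Convert its hypothesis $i$ into $\langle d,x\rangle\mapsto\varphi_i(x)$, exchanging the values 0 and 1 if the texts were exchanged. This preserves convergence and totality, and contradicts $I[A]\subseteq\mathrm{Sep}[B]$. ∎

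**Theorem 11** *If $\mathrm{Sep}[A]\subseteq\mathrm{Sep}[B]$ and $K\not\le_T B$, then $A\sqsubseteq B$.*

**Proof.** Define disjoint r.e. sets $U_0,U_1$ as follows. Put 0 into $U_0$ and 1 into $U_1$. For $x_{i,n}=2\langle i,n\rangle+2$, run $\varphi_n(n)$ and $\varphi_i(x_{i,n})$ in alternating steps.

- If $\varphi_n(n)$ halts first, put $x_{i,n}$ into $U_0$.
- If $\varphi_i(x_{i,n})$ halts first, put $x_{i,n}$ into $U_1$ if the value is 0, and into $U_0$ otherwise.

If $\varphi_i$ separates $(U_0,U_1)$, the second case never occurs for this $i$. Hence, for such $i$ and all $n$:

(A) if $n\in K$, then $x_{i,n}\in U_0$;

(B) if $n\notin K$, then $\varphi_i(x_{i,n})$ is undefined and $x_{i,n}\notin U_0\cup U_1$.

**Construction of $\mathcal P$.** A pair of sets or of sequences *marks* $\alpha$ if $2\alpha+3$ occurs in its second component. For a set $W$ of strings let
$$Z_W=(U_0,\ U_1\cup\{2\alpha+3:\alpha\in W\}).$$
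Let $\mathcal P$ contain all $Z_W$ where $W$ is r.e. and avoided by $A$, and all tagged pairs of finite sets which mark a prefix of $A$.

An $A$-recursive learner for $\mathcal P$ starts with a fixed index for the function which is 0 on $U_0$, and 1 on $U_1$ and on all odd numbers. Once a prefix of $A$ is marked, it outputs canonical indices for the characteristic function of the second set of data. By Proposition 10, $\mathcal P$ has a $B$-recursive learner $N$.

**The separating sets.** Let $\sigma$ range over the r.e. set $\mathrm{SEQ}(Z_{\{0,1\}^*})$, and let $F(\sigma)$ be the finite set of strings marked by $\sigma$. Define
$$T_\sigma=\{\alpha:\sigma\text{ is not stabilizing for }N\text{ on }Z_{F(\sigma)\cup\{\alpha\}}\}.$$
These sets are uniformly $B$-r.e.

Let $W$ be r.e. and avoided by $A$, and let $\sigma$ be stabilizing for $N$ on $Z_W$. For $\alpha\in W$ we have $\mathrm{SEQ}(Z_{F(\sigma)\cup\{\alpha\}})\subseteq\mathrm{SEQ}(Z_W)$. Hence $W\cap T_\sigma=\emptyset$.

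**Every $T_\sigma$ contains all prefixes of $A$.** Suppose that $\alpha\prec A$ and that $\sigma$ is stabilizing on $Z=Z_{F(\sigma)\cup\{\alpha\}}$. Put $i=N(\sigma)$. Extend $\sigma$ to some $\rho\in\mathrm{SEQ}(Z)$ which contains both tags and marks $\alpha$. Every extension of $\rho$ in $\mathrm{SEQ}(Z)$, followed by pauses, presents a finite pair in $\mathcal P$, and $N$ converges on it to $i$. Therefore $i$ is an index and $\varphi_i$ separates $(U_0,U_1)$.

Let $P_n$ consist of $\rho$, followed by $x_{i,n}$ in the first component, with pauses everywhere else. If $n\in K$, then by (A) all initial segments of $P_n$ belong to $\mathrm{SEQ}(Z)$. So $N$ keeps the hypothesis $i$ after $\rho$. If $n\notin K$, then by (B) $P_n$ presents a finite pair in $\mathcal P$ which $\varphi_i$ does not separate. So $N$ leaves $i$ after $\rho$. Thus the complement of $K$ is $B$-r.e., contradicting $K\not\le_T B$.

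The sets $T_\sigma$ therefore satisfy Proposition 6(b). ∎

**Remark 12** It matters that the targets are r.e. If arbitrary disjoint sets are admitted, the same proof applies with $W$ the set of all strings which are not prefixes of $A$. Some $T_\sigma$ is then exactly the set of prefixes of $A$. In that variant, the inclusion holds iff $A\le_T B$ or $K\le_T B$.

For languages, an infinite set takes the place of the inseparable pair, and no assumption on $B$ is needed.

**Theorem 13** *If $\mathrm{TxtEx}[A]\subseteq\mathrm{TxtEx}[B]$, then $A\sqsubseteq B$.*

**Proof.** Here a set or sequence marks $\alpha$ if it contains $3\alpha+1$. Put
$$L_{e,W}=\{3e\}\cup\{3\alpha+1:\alpha\in W\}\cup\{3x+2:x\in\mathbb N\}.$$
Let $\mathcal L$ contain all $L_{e,W_e}$ such that $A$ avoids $W_e$, and all finite sets which mark a prefix of $A$. An $A$-recursive learner conjectures $L_{e,W_e}$ for the first datum of the form $3e$. Once a prefix of $A$ is marked, it conjectures the set of data seen so far. Hence $\mathcal L$ has a $B$-recursive learner $N$.

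For $\sigma\in\mathrm{SEQ}(L_{e,\{0,1\}^*})$ with set of marks $F(\sigma)$, let $T_{e,\sigma}$ contain those $\alpha$ for which $\sigma$ is not stabilizing for $N$ on $L_{e,F(\sigma)\cup\{\alpha\}}$. These sets are uniformly $B$-r.e. If $A$ avoids $W_e$ and $\sigma$ is stabilizing on $L_{e,W_e}$, then $T_{e,\sigma}\cap W_e=\emptyset$.

Suppose $\alpha\prec A$ and $\alpha\notin T_{e,\sigma}$. Choose $3x+2$ not occurring in $\sigma$. Then $N$ converges to $N(\sigma)$ on both $\sigma\,(3\alpha+1)\,\#^\infty$ and $\sigma\,(3\alpha+1)\,(3x+2)\,\#^\infty$. These are texts for different members of $\mathcal L$, a contradiction. So Proposition 6(b) holds. ∎

## 4 Diagonalizing Against Function Learning

A total function has no undefined places in which to hide an inseparable pair. We use a time-bounded diagonalization instead. It has to be recursive, although the opponent uses $B$, and a single diagonalization has to work for all prefixes of $A$. The time bounds come from the following standard consequence of Martin's theorem.

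A *scale* is a recursive sequence $m_0,m_1,\ldots$ with $m_0\ge2$ and $m_{k+1}\ge2m_k$. In particular, $m_k\ge k+2$.

**Proposition 14** *If $B$ is not high and $p$ is total and $B$-recursive, there is a scale with $m_{k+1}\ge2m_k+p(2m_k)$ for infinitely many $k$.*

**Proof.** Put $q(n)=2n+\max_{j\le2n}p(j)$. Choose an increasing recursive $g$ with $g(n)\ge2n$ for all $n$ and $g(n)\ge q(n)$ for infinitely many $n$. Let $n_0=2$ and $n_{j+1}=g(n_j)$. If $n_j\le n<n_{j+1}$ and $g(n)\ge q(n)$, then $n_{j+2}\ge g(n)\ge q(n_j)$. This happens for infinitely many $j$ of the same parity. Accordingly take $m_k=n_{2k}$ or $m_k=n_{2k+1}$. ∎

In this section, a finite or infinite sequence of numbers *marks* $\alpha$ if it has the entry $\alpha+2$ at some position other than 0. Let $\mathcal S_A$ contain

- all functions which mark a prefix of $A$ and are 0 almost everywhere;
- all total $f$ which mark no prefix of $A$ and satisfy $\varphi_{f(0)}=f$.

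Then $\mathcal S_A\in\mathrm{Ex}[A]$. The learner outputs $f(0)$ until a prefix of $A$ is marked. Afterwards it outputs a canonical index for the function given by the data followed by zeros. So the next result completes the proof of Theorem 7(c).

**Theorem 15** *If $B$ is not high and $\mathcal S_A\in\mathrm{Ex}[B]$, then $A\sqsubseteq B$.*

**Proof.** Let $N$ be a $B$-recursive learner for $\mathcal S_A$. Replace the output ? by an index for the nowhere defined function. A finite sequence $\rho$ is *settled at $t$* if at least one of the following holds:

(C) $N(\rho0^r)\ne N(\rho)$ for some $r\le t$;

(D) for every $x<|\rho|$, the computation $\varphi_{N(\rho)}(x)$ halts within $t$ steps with value $\rho(x)$.

This relation is $B$-recursive and remains true when $t$ grows. If $\rho$ marks a prefix of $A$, then $N$ learns $\rho0^\infty$, so $\rho$ is eventually settled.

The *size* of $\rho$ is the maximum of its length and its entries. There are finitely many sequences of each size. A function $p$ is a *bound for $\alpha$* if, for almost all $n$, every $\rho$ of size at most $n$ which marks $\alpha$ is settled at $p(n)$.

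**The test functions.** Given a scale, a number $e$ and any set $R$ of strings, define
$$f_{e,R}(x)=\begin{cases}
e&\text{if }x=0;\\
1&\text{if }x=m_k+i\text{ with }i<k,\text{ and }\varphi_i(x)\text{ halts within }m_{k+1}\text{ steps with value }0;\\
k+2&\text{if }x=m_k+k\text{ and }k\in R;\\
0&\text{otherwise.}
\end{cases}$$
This function marks exactly the members of $R$, and it is 0 on each interval $[2m_k,m_{k+1})$. The segment $f_{e,R}[l]$ can be computed from $e$, $l$ and $R\cap\{0,\ldots,l-1\}$. For recursive $R$, the recursion theorem gives an $e$ with $\varphi_e=f_{e,R}$. Hence, for every scale:

(E) if $R$ is recursive and avoided by $A$, then $f_{e,R}\in\mathcal S_A$ for some $e$.

**Step 1: a bound forces divergence.** Let $p$ be total and $B$-recursive, and use the scale given for $p$ by Proposition 14. We show that $N$ diverges on $f=f_{e,R}$ whenever $R$ contains an $\alpha$ for which $p$ is a bound. Here $e$ is arbitrary and $R$ need not be recursive.

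Suppose $N$ converges on $f$ to $i$. Take a sufficiently large $k>i$ with $m_{k+1}\ge2m_k+p(2m_k)$, and put $\rho=f[2m_k]$. Then $\rho$ has size $2m_k$, marks $\alpha$ and is settled at $p(2m_k)$. Also, $N$ outputs $i$ on all initial segments of $f$ from $\rho$ on.

For $r\le p(2m_k)$ the sequence $\rho0^r$ is an initial segment of $f$, so (C) fails. By (D), $\varphi_i(m_k+i)$ halts within $m_{k+1}$ steps with value $f(m_k+i)$. This contradicts the definition of $f(m_k+i)$.

**Step 2: $A\le_T B'$.** We claim that $\alpha\prec A$ iff every $\rho$ marking $\alpha$ is eventually settled. One direction was noted above.

For the other, let $p(n)$ be the least $t$ at which all $\rho$ of size at most $n$ marking $\alpha$ are settled. This is a total $B$-recursive bound for $\alpha$. By Step 1 there is a scale for which $N$ diverges on $f_{e,\{\alpha\}}$ for every $e$. By (E), $A$ does not avoid $\{\alpha\}$. This proves the claim.

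Thus the set of prefixes of $A$ is $\Pi^0_2$ relative to $B$. Now $A(x)=b$ iff none of the finitely many strings of length $x+1$ ending in $1-b$ is a prefix of $A$. This condition is $\Sigma^0_2$ relative to $B$ for both values of $b$. So $A\le_T B'$.

**Step 3: one bound serves all prefixes of $A$.** Write $A=\lim_t A_t$ with uniformly $B$-recursive sets $A_t$. Let $p(n)$ be the least $t\ge n$ such that every $\rho$ of size at most $n$ is settled at $t$ or marks no prefix of $A_t$.

Such a $t$ exists. A sequence marking a prefix of $A$ is eventually settled, and any other finite sequence eventually marks no prefix of $A_t$. So $p$ is total and $B$-recursive. If $\alpha\prec A$, then $\alpha\prec A_{p(n)}$ for almost all $n$, so $p$ is a bound for $\alpha$. Fix the scale belonging to this $p$.

**Step 4: separation from recursive sets.** Define
$$T_{e,n}=\{\alpha:(\exists l)(\forall R\ni\alpha)(\exists r)\,[\,n<r\le l\text{ and }N(f_{e,R}[r])\ne N(f_{e,R}[n])\,]\}.$$
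For fixed $l$ only finitely many bits of $R$ matter. So these sets are uniformly $B$-r.e.

If $\alpha\prec A$, then by Step 1 the learner diverges on $f_{e,R}$ for every $R\ni\alpha$. By König's Lemma one $l$ works for all these $R$. So every $T_{e,n}$ contains all prefixes of $A$.

If $R$ is recursive and avoided by $A$, take $e$ from (E), and take $n$ beyond the last mind change of $N$ on $f_{e,R}$. Then $R$ itself witnesses that no member of $R$ belongs to $T_{e,n}$.

Let $\alpha_s$ be the first string of length $s$ found in $\bigcap_{e,n\le s}T_{e,n}$. This sequence is $B$-recursive, and every recursive set avoided by $A$ contains only finitely many $\alpha_s$.

**Step 5: from recursive sets to r.e. sets.** Suppose an r.e. set $W$ avoided by $A$ contains infinitely many $\alpha_s$. Let $q(n)$ be the first stage at which some $\alpha_s$ with $s\ge n$ has been enumerated into $W$. Then $q$ is total and $B$-recursive. Choose an increasing recursive $g$ with $g(n)\ge q(n)$ infinitely often, and put
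$$R=\{\alpha:\alpha\text{ is enumerated into }W\text{ by stage }g(|\alpha|)\}.$$
This set is recursive and avoided by $A$. Whenever $g(n)\ge q(n)$, some $\alpha_s$ with $s\ge n$ enters $W$ by stage $g(n)\le g(s)$ and so belongs to $R$. Thus $R$ contains infinitely many $\alpha_s$, contradicting Step 4. Hence $(\alpha_s)$ is a $\Sigma_1$-correct approximation to $A$. ∎

**Corollary 16** *If $\mathrm{RecSep}[A]\subseteq\mathrm{Sep}[B]$ and $B$ is not high, then $A\sqsubseteq B$.*

**Proof.** For $f\in\mathcal S_A$ let $L_f=\{1\}\cup\{\langle x,f(x)\rangle+2:x\in\mathbb N\}$, and consider the tagged pair $(\mathbb N-L_f,L_f)$. Its only separator is the characteristic function of $L_f$. Presentations of the pair and of $f$ can be effectively converted into each other, and so can correct indices. Hence the family of these pairs has an $A$-recursive RecSep-learner. By Proposition 10 it has a $B$-recursive Sep-learner. So $\mathcal S_A\in\mathrm{Ex}[B]$, and Theorem 15 applies. ∎

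This proves Theorem 7(d). For part (e), wrong predictions replace mind changes. We use a theorem of Kjos-Hanssen, Merkle and Stephan [12]: if $B$ is not high and computes no DNR function, then every total $B$-recursive function agrees infinitely often with some recursive function. The use of lists in the proof is a device of Bartoszyński [2].

**Theorem 17** *If $B$ is not high, $B$ computes no DNR function and $\mathcal S_A\in\mathrm{BC}[B]$, then $A\sqsubseteq B$.*

**Proof.** Let $N$ be a $B$-recursive BC-learner for $\mathcal S_A$ which never outputs ?. Say that $N$ *errs at $r$* on a finite or infinite sequence $f$ if $\varphi_{N(f[r])}(r){\downarrow}\ne f(r)$. On a member of $\mathcal S_A$ it errs only finitely often.

A string $w$ is a *trap for $\alpha$ at $n$* if, for every $\rho$ of length $n$ and size $n$ marking $\alpha$, the learner errs on $\rho w$ at some $r\ge n$. This relation is $B$-r.e.

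For each $n$ there is a common trap for all prefixes of $A$. Treat the finitely many relevant $\rho$ in turn, starting with empty $w$. Since $N$ learns $\rho w0^\infty$, it errs at the last position of $\rho w0^j1$ for large $j$. Replace $w$ by $w0^j1$ and continue. Earlier errors are preserved.

**Replacement for Step 1.** Let $n\mapsto w(n)$ be a total $B$-recursive function with strings as values. Take the scale of Proposition 14 for $p(n)=|w(n)|$. Call $k$ *good* if $|w(2m_k)|\le m_{k+1}-2m_k$. Let $y(j)$ be the list of the pairs $(k,w(2m_k))$ for the first $j+1$ good numbers $k\ge j$. Choose a recursive $h$ agreeing with $y$ infinitely often.

Define strings $u_k$ in stages. At stage $j$, check whether $h(j)$ is a list of $j+1$ pairs $(k,u)$ with distinct $k\ge j$ and $|u|\le m_{k+1}-2m_k$. If so, select the first pair whose $k$ has not been selected before, and put $u_k=u$. If $k$ is not selected by stage $k$, let $u_k$ be empty. The sequence $(u_k)$ is recursive, and $u_k=w(2m_k)$ for infinitely many $k$.

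Modify the test functions by writing $u_k$ from position $2m_k$ on, for each $k$. They still mark exactly $R$, and (E) still holds. Suppose $\alpha\in R$ and $w(n)$ is a trap for $\alpha$ at $n$ for almost all $n$. For large $k$, the segment $f_{e,R}[2m_k]$ has size $2m_k$ and marks $\alpha$. Hence $N$ errs infinitely often on $f_{e,R}$.

**The remaining steps.** If $\alpha$ has a trap at every $n$, then $B$ can find one for each $n$. The preceding construction and (E), with $R=\{\alpha\}$, give $\alpha\prec A$. So the set of prefixes of $A$ is $\Pi^0_2$ relative to $B$. As in Step 2, $A=\lim_t A_t$ for a $B$-recursive approximation.

Given $n$, search for some $t\ge n$ and a string $w(n)$ which is a trap at $n$ for every $\alpha\le n$ with $\alpha\prec A_t$. The search ends because common traps exist. For each $\alpha\prec A$ and almost all $n$, the result is a trap for $\alpha$ at $n$. Fix the test functions belonging to this $w$, and put
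$$T_{e,n}=\{\alpha:(\exists l)(\forall R\ni\alpha)\,[N\text{ errs on }f_{e,R}\text{ at some }r\text{ with }n\le r<l]\}.$$
These sets are uniformly $B$-r.e., and by König's Lemma they contain all prefixes of $A$. If $R$ is recursive and avoided by $A$, take $e$ from (E) and $n$ beyond the last error on $f_{e,R}$. Then $R\cap T_{e,n}=\emptyset$. The definition of $\alpha_s$ in Step 4 and the whole of Step 5 now apply unchanged. ∎

Since $\mathcal S_A\in\mathrm{Ex}[A]\subseteq\mathrm{BC}[A]$, the proof of Theorem 7 is complete.

## 5 The Structure of the Degrees

Theorem 7 and Propositions 8 and 9 immediately transfer inclusions from one model to another.

**Corollary 18** *If $B$ is not high, the four inclusions $I[A]\subseteq I[B]$ for Sep, RecSep, Ex and TxtEx are equivalent. For all $A$ and $B$, $\mathrm{Ex}[A]\subseteq\mathrm{Ex}[B]$ implies $\mathrm{BC}[A]\subseteq\mathrm{BC}[B]$.*

By Theorem 7(b), $\sqsubseteq$ is transitive. The next proposition evaluates it for special oracles. These cases overlap with the earlier results in [5,9,13,16] and are included to show how those follow from Theorem 7. In particular, (a) gives the theorem of Kummer and Stephan, and (d) gives that of Slaman and Solovay.

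**Proposition 19** (a) *If $A$ is r.e., then $A\sqsubseteq B$ iff $A\le_T B$.*

(b) *If $A$ is 1-generic, then $A\sqsubseteq B$ iff $A\le_T B'$.*

(c) *If $K\le_T B$, then $A\sqsubseteq B$ iff $A'\le_T B'$.*

(d) *$A\sqsubseteq\emptyset$ iff $A\le_T G$ for some 1-generic $G\le_T K$.*

**Proof.** We give the directions not covered by Remark 5 and Proposition 6.

(a) Choose $T_n$ disjoint from the r.e. set of strings having a 0 at an element of $A$. Then $x\notin A$ iff some member of $T_n$ has a 0 at $x$. So the complement of $A$ is $B$-r.e.

(b) If $A=\lim_s A_s$, then $\alpha_s=A_s[s]$ is a $\Sigma_1$-correct approximation by genericity.

(c) Apply Proposition 6(c), using the complement of $W_e$ if $A$ avoids $W_e$, and the set of all strings otherwise.

(d) If $G$ exists, use (b) and transitivity. Conversely, let $(\alpha_s)$ be a recursive $\Sigma_1$-correct approximation to $A$. Then $A'\le_T K$. Infinitely many $\alpha_s$ are prefixes of $A$, since every tail of the sequence is an r.e. set.

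For a string $\gamma$ define $\Gamma(\gamma)$ as follows. Start with the empty string, and scan the positions $s$ with $\gamma(s)=1$ in increasing order. Whenever $\alpha_s$ extends the current string, replace the current string by $\alpha_s$. The map $\Gamma$ is recursive and monotone.

Using $K$, build strings $\gamma_e$ with $\Gamma(\gamma_e)\prec A$, starting from the empty string. Given $\gamma_e$, let $W=\{\Gamma(\gamma):\gamma\in W_e\text{ extends }\gamma_e\}$. If $W$ contains a prefix of $A$, choose a corresponding $\gamma$ and put $n=0$. Otherwise put $\gamma=\gamma_e$ and find $n$ such that $\alpha_s\notin W$ for all $s\ge n$. In both cases choose $s\ge\max(n,|\gamma|)$ with $\alpha_s\prec A$, and let $\gamma_{e+1}=\gamma0^{s-|\gamma|}1$. Then $\Gamma(\gamma_{e+1})=\alpha_s$.

In the first case $\gamma_{e+1}$ has a prefix in $W_e$. In the second, each of its extensions is mapped to some $\alpha_t$ with $t\ge n$, so none belongs to $W_e$. Thus $G=\bigcup_e\gamma_e$ is 1-generic and recursive in $K$, and it computes $A$ through $\Gamma$. ∎

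Because Theorem 7 applies to all oracles, it can also determine everything below a given degree. Call $C\ge_T K$ *hyperimmune-free over $K$* if every total $C$-recursive function is bounded by a total $K$-recursive function. We use two classical facts.

- For every $D\ge_T K$ there is a 1-generic $G$ with $G'\equiv_T D$. This is Friedberg's jump inversion; see [11].
- There is a $C>_T K$ which is hyperimmune-free over $K$ and has no Turing degree strictly between itself and $K$. This is the construction of a hyperimmune-free minimal degree by perfect trees [15, Section V.5], relativized to $K$.

**Theorem 20** *Let $C$ be hyperimmune-free over $K$, and let $G$ be 1-generic with $G'\equiv_T C$. For each of Sep, RecSep, Ex and TxtEx, the jump induces an isomorphism from the degrees of inferability at or below that of $G$ onto the interval of Turing degrees from $K$ to $C$. In particular, each of the four structures has a minimal nonzero degree.*

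**Proof.** The set $K'$ computes a function not bounded by any $K$-recursive function, so $K'\not\le_T C$. Hence $G$ is not high, and the oracles below $G$ are exactly the $A\sqsubseteq G$. They satisfy $A'\le_T C$, so they are not high either, and their order is $\sqsubseteq$.

The jump preserves this order by Proposition 6. It maps onto the interval by jump inversion and Proposition 19(b). It remains to show that $A\sqsubseteq G$ and $A'\le_T B'$ imply $A\sqsubseteq B$.

Let $\alpha_s=\Psi^G(s)$ be a $\Sigma_1$-correct approximation to $A$. Let $V_{\gamma,n}$ consist of all prefixes of the strings $\Psi^\delta(s)$ with $\delta$ extending $\gamma$ and $s\ge n$. These sets are uniformly r.e. without oracle. If $\gamma\prec G$, then $V_{\gamma,n}$ contains all prefixes of $A$.

Suppose $A$ avoids $W_e$. Choose $n$ such that no $\alpha_s$ with $s\ge n$ has a prefix in $W_e$. Then $G$ avoids the r.e. set of those $\delta$ for which some $\Psi^\delta(s)$ with $s\ge n$ has a prefix in $W_e$. By genericity, $V_{\gamma,n}\cap W_e=\emptyset$ for some $\gamma\prec G$.

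Since $C$ computes $A'$, $G$ and $K$, it can decide whether $A$ avoids $W_e$ and, if so, find such a pair $\langle\gamma,n\rangle$. By the assumption on $C$, a total $K$-recursive function $b(e)$ bounds the pair found. Put
$$V_e^*=\bigcup\{V_{\gamma,n}:\langle\gamma,n\rangle\le b(e)\text{ and }V_{\gamma,n}\cap W_e=\emptyset\}.$$
An r.e. index for $V_e^*$ can be computed with $K$. This set is disjoint from $W_e$, and it contains all prefixes of $A$ if $A$ avoids $W_e$.

Let $v(e)$ be a $B$-r.e. index for $V_e^*$ if $A$ avoids $W_e$, and for the set of all strings otherwise. Since $A'\le_T B'$, the function $v$ can be taken $B'$-recursive. Proposition 6(c) gives $A\sqsubseteq B$. ∎
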